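# Sharp Online-to-Batch Conversion for Pairwise Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner with a pairwise loss is evaluated partly on examples it has already seen, so its online loss can understate its risk. Existing bounds for arbitrary learners charge a complexity term plus a confidence term of order $\sqrt{\ln(n/\delta)/s}$, where $n$ is the sample size and $s$ the buffer size. We show that, with high probability, the gap is at most the worst-case *expected* gap, with leading constant one, plus a confidence term of the univariate kind. For first-in-first-out (FIFO) buffers of every size this term is $O(\sqrt{\ln(1/\delta)/n})$, and it falls to $O(\ln(1/\delta)/n)$ for small risks. The result allows an arbitrary penalty on the learner's trajectory. Using this, we determine up to constants, for every class and distribution, how the gap depends on the buffer size and the learner's path length. We also give a randomized rule that selects a single hypothesis without losing a logarithmic factor.

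## 1 Introduction

Let $z_1,\dots,z_n$ be drawn independently from an unknown distribution $P$ on $\mathcal Z$. In ranking and metric learning, a hypothesis $h\in\mathcal H$ is judged by a *pairwise* loss $\ell(h,z,z')$, and its risk is $\mathcal R(h)=\mathbb E\,\ell(h,z,z')$ for independent $z,z'\sim P$. On round $t$, an online learner pays the average loss of its hypothesis $h_{t-1}$ on the pairs formed by $z_t$ and a buffer of earlier examples. An online-to-batch conversion extracts a hypothesis $\widehat h$ whose risk is not much larger than the average payment $\mathcal M$.

For univariate losses, martingale arguments give such conversions (Cesa-Bianchi et al., 2004; Zhang, 2005; Cesa-Bianchi and Gentile, 2008). Wang et al. (2013) treat the pairwise case. Their main theorem concerns $K$-Lipschitz losses in $[0,1]$, a compact class, and a buffer holding all past examples. After discarding the first $cn$ rounds, it gives for large $n$

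$$\mathbb P\big(\mathcal R(\widehat h)\ge\mathcal M+\epsilon\big)\le 2\Big[\mathcal N\Big(\mathcal H,\frac{\epsilon}{32K}\Big)+1\Big]\exp\Big\{-\frac{(cn-1)\epsilon^2}{256}+2\ln n\Big\},$$

where $\mathcal N$ is the $L_\infty$ covering number. With a FIFO buffer of size $s$, the factor $cn$ becomes $s$. They ask whether faster rates are possible, and whether the buffer must grow logarithmically with $n$.

The strongest bounds that we know for arbitrary learners are those of Kar et al. (2013). They replace the covering number by a Rademacher average and obtain fast rates under strong convexity. Their general confidence term has order $\sqrt{\ln(n/\delta)/n}$ for all pairs and $\sqrt{\ln(n/\delta)/s}$ for a finite buffer. Duchemin et al. (2022) extend the conversion to Markov chains. Other work analyzes particular algorithms (Ying and Zhou, 2016; Boissier et al., 2016). Notably, Yang et al. (2021) obtain optimal rates for gradient descent with a buffer of size one by comparing each iterate with an earlier one, a device that Agarwal and Duchi (2013) use for dependent data.

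Let $T$ be the number of rounds retained, and let $\Gamma(0)$ be the supremum, over all online learners, of the expected difference between the average risk and $\mathcal M$. In its simplest form, our main result (Theorem 9) says that

$$\mathbb P\big(\mathcal R(\widehat h)>\mathcal M+\Gamma(0)+\epsilon\big)\le 4\exp\{-T\epsilon^2/168\}.$$

This holds for every loss in $[0,1]$, every learner, and every FIFO buffer size $1\le s\le\infty$. We compute $\Gamma(0)$ exactly, and it never exceeds the complexity term of Kar et al. The full theorem adapts to small risks and to the learner's trajectory. It has the following consequences.

1. **Fast rates.** Under the assumptions of Wang et al., a $d$-dimensional class satisfies $\mathcal R(\widehat h)\le2\mathcal M+O((d\ln n+\ln(1/\delta))/n)$, without convexity. We also improve the strongly convex rates of Kar et al.
2. **Buffer size.** For nondegenerate classes with uniform convergence, the gap vanishes for all learners if and only if $s\to\infty$, however slowly. For Lipschitz losses and learners of sublinear path length, a constant buffer suffices, whatever the complexity of the class.
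3. **Movement.** For linear models and learners with steps of size at most $\eta$, the worst-case expected gap has order $\min\{\eta\sqrt s,1/\sqrt s\}$. In particular, it is not monotone in $s$.

Section 2 states the main technical result and Section 3 proves it. Section 4 treats model selection, Section 5 finite buffers, and Section 6 linear models. Section 7 concludes. Deferred proofs are in the appendices.

## 2 Main Technical Result

The loss is bounded and nonnegative throughout. A learner produces a path $\mathbf h=(h_0,\dots,h_{n-1})$, where $h_t\in\mathcal H$ is a function of $z_1,\dots,z_t$. Fix $2\le m<n$ and $\delta\in(0,1)$, and put

$$T=n-m,\qquad L=\ln(4/\delta).$$

Sums over $t$ run from $m$ to $n-1$. Round $t$ uses a fixed nonempty buffer $B_t\subseteq\{1,\dots,t-1\}$ of size $s_t$. Define

$$M_t=\frac1{s_t}\sum_{i\in B_t}\ell(h_{t-1},z_t,z_i),\qquad \mathcal M=\frac1T\sum_tM_t,\qquad \bar{\mathcal R}=\frac1T\sum_t\mathcal R(h_{t-1}).$$

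A FIFO buffer of size $s$ holds the latest $\min\{s,t-1\}$ indices. The statistic of Wang et al. is the case $s=\infty$, $m=\lceil cn\rceil$. Randomized learners and data-independent random buffers, such as reservoir sampling, are covered by conditioning on their random seeds.

Write $Pf=\int f\,dP$ and $g_h(z')=\mathbb E_z\,\ell(h,z,z')$, and let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. Let $W$ be the matrix with entries $W_{ti}=\mathbb I[i\in B_t]/s_t$, and let $\rho=\|W\|^2$ be its squared spectral norm. Then

$$\mathcal R(h)=Pg_h,\qquad \mathbb E_tM_t=\sum_iW_{ti}\,g_{h_{t-1}}(z_i).$$

A *penalty* is a bounded function $\psi:\mathcal H^n\to[0,\infty)$, fixed before the data are drawn. Its *worst-case expected gap* is

$$\Gamma(\psi)=\sup_{\text{learners}}\mathbb E\big[\bar{\mathcal R}-\mathcal M-\psi(\mathbf h)\big].$$

A learner that plays a fixed path has $\mathbb E[\bar{\mathcal R}-\mathcal M]=0$. Hence $\psi(\mathbf h)+\Gamma(\psi)\ge0$ for every path.

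**Theorem 1.** *Fix a learner, a penalty $\psi$ and $\lambda>0$. With probability at least $1-\delta/2$,*

$$\bar{\mathcal R}\le\mathcal M+\psi(\mathbf h)+\Gamma(\psi)+\frac{\lambda}{2T}\sum_t\big(Pg_{h_{t-1}}^2+\mathbb E_tM_t^2\big)+\frac{(\rho+1)L}{\lambda T}.\tag{1}$$

*If $\ell\in[0,1]$ and $\lambda\le1$, then on the same event*

$$(1-\lambda)\bar{\mathcal R}\le\mathcal M+\psi(\mathbf h)+\Gamma(\psi)+\frac{(\rho+1)L}{\lambda T}.\tag{2}$$

To evaluate $\Gamma$, let $\Delta_k(h)=\mathcal R(h)-\frac1k\sum_{i\le k}g_h(z_i)$. For bounded $p:\mathcal H^2\to[0,\infty)$, define

$$\Omega_k(p)=\sup_{a\in\mathcal H}\mathbb E\sup_{h\in\mathcal H}\big[\Delta_k(h)-p(a,h)\big],\qquad \mathcal G_k=\Omega_k(0).$$

Let $a_t=h_{\min B_t-1}$ be the last hypothesis formed before any example in $B_t$ arrived.

**Lemma 2.** *If $\psi(\mathbf h)\ge\frac1T\sum_tp_t(a_t,h_{t-1})$ for all paths, then $\Gamma(\psi)\le\frac1T\sum_t\Omega_{s_t}(p_t)$. Moreover, $\Gamma(0)=\frac1T\sum_t\mathcal G_{s_t}$.*

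*Proof.* The hypothesis $a_t$ is independent of $(z_i)_{i\in B_t}$. Conditioning on it gives

$$\mathbb E\big[\mathcal R(h_{t-1})-\mathbb E_tM_t-p_t(a_t,h_{t-1})\big]\le\Omega_{s_t}(p_t).$$

Now sum over $t$. When $\psi=0$, equality is approached by the learner that nearly maximizes $\mathcal R(h)-\sum_iW_{ti}g_h(z_i)$ on each round. ∎

**Remark 3.** Every FIFO buffer has $\rho\le5$, and every schedule with $s_t=\min\{s,t-1\}$ has $\rho\le4+T/s$. Indeed, by Hardy's inequality the rows with $t-1\le s$ contribute at most $4\|x\|^2$ to $\|Wx\|^2$. Each other row satisfies $(Wx)_t^2\le s^{-1}\sum_{i\in B_t}x_i^2$. An index lies in at most $s$ buffers under FIFO, and in at most $T$ in general.

**Remark 4.** Both Wang et al. and Kar et al. use the functions $g_h$ in their proofs. Symmetrization and Jensen's inequality give

$$\mathcal G_k\le2\,\mathbb E\sup_h\frac1k\sum_{i\le k}\varepsilon_i\ell(h,z,z_i),$$

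where the $\varepsilon_i$ are independent uniform signs. The right side is the complexity term of Kar et al., and it can be much larger. Take $\ell=(1-yy'h(x)h(x'))/2$, where $x$ is uniform on $[0,1]$, $y$ is an independent uniform sign, and $h$ ranges over dyadic step functions with values $\pm1$. Then $\mathcal G_k=0$, while the right side equals $1$.

**Remark 5.** Spaces are standard Borel, losses and penalties are Borel, and learners may be universally measurable. The value functions below are then universally measurable, and nearly optimal choices can be made measurably (Bertsekas and Shreve, 1978, Chapters 7–8). For countable $\mathcal H$ this is elementary.

## 3 Proof of the Main Technical Result

Like Wang et al., we split $\bar{\mathcal R}-\mathcal M$ at $Q=\frac1T\sum_t\mathbb E_tM_t$. Earlier proofs bound $\bar{\mathcal R}-Q$ one round at a time and take a union bound. We proceed one example at a time, and account jointly for all the rounds in which that example is used.

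### Step 1: The martingale part

For bounded $X\ge0$ and $\mu\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\mathbb E\,e^{\mu(\mathbb EX-X)}\le e^{\mu^2\mathbb EX^2/2}.\tag{3}$$

Apply this conditionally to each $M_t$, and then use Markov's inequality. With probability at least $1-e^{-L}$,

$$Q-\mathcal M\le\frac{\lambda}{2T}\sum_t\mathbb E_tM_t^2+\frac{L}{\lambda T}.\tag{4}$$

### Step 2: An inequality for one example

The next lemma is an infimum-convolution inequality of the kind developed by Maurey (1991) and Samson (2007). We do not claim it as new. Appendix A proves the form that we need.

**Lemma 6.** *Let $(b_\sigma,f_\sigma)$ be a uniformly bounded family of real numbers and nonnegative functions. Then, for $z\sim P$,*

$$\mathbb E\exp\sup_\sigma\Big[b_\sigma-f_\sigma(z)-\tfrac12Pf_\sigma^2\Big]\le\exp\mathbb E\sup_\sigma\big[b_\sigma-f_\sigma(z)\big].$$

### Step 3: Backward induction over strategies

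A supremum over all paths would allow hypotheses to depend on future examples, and would in general exceed $\Gamma(\psi)$. We therefore apply Lemma 6 inside a dynamic program. Backhoff et al. (2017) use a related recursion for transport inequalities.

Fix $\mu>0$. For a path $\mathbf h$ and $1\le i\le n-1$, define the nonnegative function $f_i=\mu\sum_tW_{ti}\,g_{h_{t-1}}$. The rows of $W$ sum to one and $\|W^\top\|^2=\rho$, so

$$\sum_i\big(Pf_i-f_i(z_i)\big)=\mu T(\bar{\mathcal R}-Q),\qquad \sum_iPf_i^2\le\mu^2\rho\sum_tPg_{h_{t-1}}^2.\tag{5}$$

For $0\le j\le n-1$, put

$$Y_j=\sum_{i=1}^{n-1}\big(Pf_i-f_i(z_i)\big)-\mu T\psi(\mathbf h)-\frac12\sum_{i\le j}Pf_i^2.$$

A *continuation at time $j$* is a rule $\sigma$ that specifies $h_j$ and, for each $i>j$, specifies $h_i$ as a function of $z_{j+1},\dots,z_i$. Given $h_0,\dots,h_{j-1}$ and $z_1,\dots,z_j$, let

$$U_j=\sup_\sigma\mathbb E^\sigma Y_j,$$

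where $\mathbb E^\sigma$ integrates over the examples after $z_j$, with the path completed by $\sigma$. Then $U_0=\mu T\,\Gamma(\psi)$, and $U_{n-1}\ge Y_{n-1}$ for every choice of $h_{n-1}$.

**Claim.** *For $1\le j\le n-1$ and any fixed $h_0,\dots,h_{j-1}$ and $z_1,\dots,z_{j-1}$, we have $\mathbb E_{z_j}e^{U_j}\le e^{U_{j-1}}$.*

*Proof.* Fix a continuation $\sigma$ at time $j$. The resulting path does not depend on $z_j$, so $z_j$ enters $Y_{j-1}$ only through the term $-f_j(z_j)$. Thus

$$\mathbb E^\sigma Y_{j-1}=b_\sigma-\bar f_\sigma(z_j),\qquad \bar f_\sigma=\mathbb E^\sigma f_j\ge0,$$

where neither the number $b_\sigma$ nor the function $\bar f_\sigma$ depends on $z_j$. By Jensen's inequality, $\mathbb E^\sigma Pf_j^2\ge P\bar f_\sigma^2$. Hence

$$U_j\le\sup_\sigma\Big[b_\sigma-\bar f_\sigma(z_j)-\tfrac12P\bar f_\sigma^2\Big].$$

Lemma 6 now gives $\ln\mathbb E_{z_j}e^{U_j}\le\mathbb E_{z_j}\sup_\sigma\mathbb E^\sigma Y_{j-1}$. The right side is at most $U_{j-1}$, because playing $h_{j-1}$, observing $z_j$, and then following a nearly optimal $\sigma$ is a continuation at time $j-1$. ∎

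Along any learner, the claim yields $\mathbb Ee^{Y_{n-1}}\le e^{U_0}$. By (5),

$$\mathbb E\exp\Big\{\mu T\big(\bar{\mathcal R}-Q-\psi(\mathbf h)-\Gamma(\psi)\big)-\frac{\mu^2\rho}{2}\sum_tPg_{h_{t-1}}^2\Big\}\le1.\tag{6}$$

### Step 4: Combining the two parts

Take $\mu=\lambda/\rho$ in (6). With probability at least $1-e^{-L}$,

$$\bar{\mathcal R}-Q\le\psi(\mathbf h)+\Gamma(\psi)+\frac{\lambda}{2T}\sum_tPg_{h_{t-1}}^2+\frac{\rho L}{\lambda T}.\tag{7}$$

Adding (4) and (7) proves (1), since $2e^{-L}=\delta/2$. If $\ell\in[0,1]$, then $Pg_h^2\le\mathcal R(h)$ and $M_t^2\le M_t$, so

$$\Big(1-\frac\lambda2\Big)\bar{\mathcal R}\le Q+\psi(\mathbf h)+\Gamma(\psi)+\frac{\rho L}{\lambda T},\qquad \Big(1-\frac\lambda2\Big)Q\le\mathcal M+\frac L{\lambda T}.$$

Multiply the first inequality by $1-\lambda/2$ and insert the second. Since $\psi(\mathbf h)+\Gamma(\psi)\ge0$ and $(1-\lambda/2)^2\ge1-\lambda$, we obtain (2). ∎

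**Remark 7.** For every buffer schedule, the coefficient $\rho$ in (6) is optimal. Let $\mathcal H=[0,1]$ and $\ell(h,z,z')=hz'$, with Bernoulli($q$) examples. Choose a nonnegative unit vector $u$ with $\|W^\top u\|^2=\rho$, and play a fixed path with $h_{t-1}=u_t$. Let $\psi$ be $0$ on this path and $2$ elsewhere, so that $\Gamma(\psi)=0$. Then $T(\bar{\mathcal R}-Q)$ has mean zero and variance $\rho q(1-q)$, while $\sum_tPg_{h_{t-1}}^2=q$. Expand (6) to second order in $\mu$ and let $q\to0$.

## 4 Model Selection

In this section and the next, $\ell\in[0,1]$.

### 4.1 Convex Losses

If $\mathcal H$ is convex and $\ell$ is convex in $h$, the average $\bar h=\frac1T\sum_th_{t-1}$ satisfies $\mathcal R(\bar h)\le\bar{\mathcal R}$. Theorem 1 then applies to it directly.

### 4.2 General Losses

Following Cesa-Bianchi et al. (2004), we validate each hypothesis on later examples. We avoid their union bound by drawing from a Gibbs-type distribution, an idea from single-draw PAC-Bayesian bounds (Catoni, 2007). Bhaskara et al. (2026) study randomized selection with guarantees in expectation.

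Form the disjoint pairs $\zeta_j=(z_{n-2j+1},z_{n-2j+2})$ and let $k_t=\lceil(n-t)/2\rceil$. The pairs $\zeta_1,\dots,\zeta_{k_t}$ are independent of $h_{t-1}$. Define

$$V_t=\frac1{k_t}\sum_{j\le k_t}\ell(h_{t-1},\zeta_j),\qquad \pi_t=\frac{k_t^{-1/2}}{\sum_{t'}k_{t'}^{-1/2}},$$

$$q_t(\theta)=\pi_t\exp\Big\{\sqrt{2Lk_t}\;\frac{\theta-V_t}{\sqrt\theta}-2L\Big\},\qquad\theta>0.$$

Each $q_t$ is continuous and strictly increasing. Their sum is below one near $\theta=0$ and tends to infinity. So there is a unique $\widehat\theta$ with $\sum_tq_t(\widehat\theta)=1$. We draw $\tau=t$ with probability $q_t(\widehat\theta)$ and return $\widehat h=h_{\tau-1}$. The rule uses only the sample, the ensemble and $\delta$. Probabilities below include this draw.

**Lemma 8.** *For each $\lambda\in(0,1]$, with probability at least $1-\delta/2$,*

$$(1-\lambda)^2\,\mathcal R(\widehat h)\le\bar{\mathcal R}+\frac{8L}{\lambda T}.$$

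The proof is in Appendix B. We can now state the main result.

**Theorem 9.** *For every learner, every penalty $\psi$ and every $\lambda\in(0,1]$, with probability at least $1-\delta$,*

$$(1-\lambda)\,\mathcal R(\widehat h)\le\mathcal M+\psi(\mathbf h)+\Gamma(\psi)+\frac{3(\rho+9)\ln(4/\delta)}{\lambda T}.\tag{8}$$

*In particular, for a FIFO buffer of any size $1\le s\le\infty$, with probability at least $1-\delta$,*

$$\mathcal R(\widehat h)\le\mathcal M+\psi(\mathbf h)+\Gamma(\psi)+\sqrt{\frac{168\ln(4/\delta)}{T}}.\tag{9}$$

*Proof.* Apply (2) and Lemma 8 with $\lambda/3$ in place of $\lambda$, and use $(1-\lambda/3)^3\ge1-\lambda$. This gives (8). For (9), use $\rho\le5$ and $\mathcal R(\widehat h)\le1$, and take $\lambda=\sqrt{42L/T}$. If this value exceeds one, (9) is trivial. ∎

Penalizing by the risk itself gives fast rates, as in the offset method of Liang et al. (2015). Put $S=\frac1T\sum_t1/s_t$.

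**Corollary 10.** *Suppose $|\ell(h,z,z')-\ell(h',z,z')|\le K\|h-h'\|_\infty$. For every $\alpha>0$ and $\lambda\in(0,1]$, with probability at least $1-\delta$,*

$$(1-\lambda)\,\mathcal R(\widehat h)\le\mathcal M+2K\alpha+\frac{2S\ln\mathcal N(\mathcal H,\alpha)}{\lambda}+\frac{4(\rho+9)L}{\lambda T}.$$

*Proof.* Let $\kappa=\lambda/4$ and $p(a,h)=\kappa\mathcal R(h)$. By (3), each fixed $h$ satisfies $\mathbb E\exp\{2\kappa k(\Delta_k(h)-\kappa\mathcal R(h))\}\le1$. Replacing $h$ by its nearest center in an $\alpha$-cover changes $\Delta_k(h)-\kappa\mathcal R(h)$ by at most $2K\alpha$. Summing the exponential moments over the centers and using Jensen's inequality gives

$$\Omega_k(p)\le2K\alpha+\frac{\ln\mathcal N(\mathcal H,\alpha)}{2\kappa k}.\tag{10}$$

Apply Lemma 2 and (2), with $\psi=\kappa\bar{\mathcal R}$ and parameter $\kappa$:

$$(1-2\kappa)\bar{\mathcal R}\le\mathcal M+2K\alpha+\frac{S\ln\mathcal N(\mathcal H,\alpha)}{2\kappa}+\frac{(\rho+1)L}{\kappa T}.$$

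Finish with Lemma 8 at parameter $\kappa$, using $(1-2\kappa)(1-\kappa)^2\ge1-\lambda$. ∎

For the statistic of Wang et al., $S\le1/(cn-1)$. If $\ln\mathcal N(\mathcal H,\alpha)=O(d\ln(1/\alpha))$, then $\alpha=1/n$ and $\lambda=1/2$ give the fast rate stated in the introduction.

## 5 Risk Bounds with Finite Buffers

We first settle how fast the buffer must grow when the learner is unrestricted. By (10), the hypothesis $\mathcal G_k\to0$ below holds for every Lipschitz loss on a compact class.

**Corollary 11.** *Suppose that $\mathcal G_k\to0$ and that some difference $g_h-g_{h'}$ is not almost surely constant. Let $s_t=\min\{s(n),t-1\}$ and $T\to\infty$. Then $(\bar{\mathcal R}-\mathcal M)_+\to0$ in probability for every sequence of learners if and only if $s(n)\to\infty$.*

*Proof.* If $s(n)\to\infty$, then $\Gamma(0)\to0$ by Lemma 2 and $\rho/T\to0$ by Remark 3. Apply (2) with arbitrarily small $\lambda$ and $\delta$.

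Conversely, $\mathcal G_k\ge\frac12\mathbb E|\Delta_k(h)-\Delta_k(h')|>0$ for every $k$. Along a subsequence on which $s(n)$ is bounded, $\Gamma(0)$ therefore stays bounded away from zero. Since the gap is at most one, its positive part cannot vanish in probability for learners that nearly attain $\Gamma(0)$. ∎

To keep overfitting a small FIFO buffer, a learner must keep moving. Let $\operatorname{dist}$ be a bounded pseudometric on $\mathcal H$, and define

$$\Lambda(\mathbf h)=\sum_{j=1}^{n-1}\operatorname{dist}(h_{j-1},h_j),\qquad \psi_\kappa=\frac{\kappa s\Lambda}{T}.$$

**Theorem 12.** *Consider a FIFO buffer of finite size $s$.*

*(a) If $s<m$ and $s\le T$, then for every class, distribution and $\kappa\ge0$,*

$$\Gamma(\psi_\kappa)\le\Omega_s(\kappa\operatorname{dist})\le4\,\Gamma(\psi_{\kappa/8}).$$

*(b) Suppose $|\ell(h,z,z')-\ell(h',z,z')|\le\operatorname{dist}(h,h')$. For every $m$, every learner and every $\lambda\in(0,1]$, with probability at least $1-\delta$,*

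$$(1-\lambda)\,\mathcal R(\widehat h)\le\mathcal M+\frac{2s\Lambda(\mathbf h)}{T}+\frac{42L}{\lambda T}.$$

*Proof.* We have $\operatorname{dist}(a_t,h_{t-1})\le\sum_{j\in B_t}\operatorname{dist}(h_{j-1},h_j)$, and each $j$ lies in at most $s$ buffers. Lemma 2 therefore gives

$$\Gamma(\psi_\kappa)\le\frac1T\sum_t\Omega_{s_t}(\kappa\operatorname{dist}).$$

When $s<m$, this is the first inequality in (a). The second is proved in Appendix C.

In (b), $\Delta_k(h)-2\operatorname{dist}(a,h)\le\Delta_k(a)$, and the right side has mean zero. Hence $\Gamma(\psi_2)\le0$, and (8) applies. ∎

Part (a) determines the worst-case gap up to a factor of $4$ and a rescaling of $\kappa$ by $8$. The bound in (b) is fully observable and has no complexity term.

## 6 Application: Linear Models for Ranking and Metric Learning

Let $\mathcal H$ be a subset of a separable Hilbert space with finite diameter $D$, and suppose

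$$\ell(h,z,z')=\phi_{z,z'}\big(\langle h,\Phi(z,z')\rangle\big)+r(h),\tag{11}$$

where each $\phi_{z,z'}$ is $1$-Lipschitz and $\|\Phi\|\le G$. Bipartite ranking uses $\Phi=(y-y')(x-x')$, and Mahalanobis metric learning uses $\Phi=(x-x')(x-x')^\top$. The next lemma is proved in Appendix D.

**Lemma 13.** *Under (11), the function $p(a,h)=\kappa\|h-a\|^2$ satisfies $\Omega_k(p)\le G^2/(\kappa k)$ for all $\kappa>0$.*

### 6.1 Learners with Small Steps

**Theorem 14.** *Assume (11), $\ell\in[0,1]$, and a FIFO buffer of size $s<m$. For every learner with $\|h_j-h_{j-1}\|\le\eta$ for all $j$, with probability at least $1-\delta$,*

$$\mathcal R(\widehat h)\le\mathcal M+2G\min\Big\{\eta\sqrt s,\frac D{\sqrt s}\Big\}+\sqrt{\frac{168L}{T}}.$$

*Conversely, there is a one-dimensional ranking problem with hinge loss, $G=1/2$ and $D=2$, with the following property. For all $\eta>0$ and $s\le\min\{m-1,T\}$, some learner with steps at most $\eta$ satisfies*

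$$\mathbb E\big[\mathcal R(\widetilde h)-\mathcal M\big]\ge\frac1{512}\min\Big\{\eta\sqrt s,\frac1{\sqrt s}\Big\}$$

*for every rule that outputs a hypothesis $\widetilde h\in\mathcal H$.*

*Proof.* We have $\|h_{t-1}-a_t\|\le b:=\min\{\eta s,D\}$. Take $\psi=\frac\kappa T\sum_t\|h_{t-1}-a_t\|^2$. Lemmas 2 and 13 give $\psi(\mathbf h)+\Gamma(\psi)\le\kappa b^2+G^2/(\kappa s)$. Choose $\kappa=G/(b\sqrt s)$ and apply (9). The lower bound is in Appendix C. ∎

Take $m=\lceil n/2\rceil$ and the usual step size $\eta=n^{-1/2}$. The worst-case gap then has order $n^{-1/2}$ for constant $s$, rises to $n^{-1/4}$ at $s\asymp\sqrt n$, and returns to $n^{-1/2}$ at $s\asymp n$. This is a worst case over learners with small steps, and a particular algorithm may do better.

### 6.2 Strongly Convex Risks

**Theorem 15.** *Assume (11). Suppose that $h^*\in\mathcal H$ and $\beta>0$ satisfy $\mathcal R(h)-\mathcal R(h^*)\ge\frac\beta2\|h-h^*\|^2$ for all $h$. Let*

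$$\mathrm{Reg}=\sum_t\Big[M_t-\frac1{s_t}\sum_{i\in B_t}\ell(h^*,z_t,z_i)\Big].$$

*For every learner and every $\lambda\in(0,1]$, with probability at least $1-\delta/2$,*

$$(1-\lambda)\big(\bar{\mathcal R}-\mathcal R(h^*)\big)\le\frac{\mathrm{Reg}}T+\frac{4G^2}{\lambda\beta}\Big(S+\frac{4(\rho+1)L}{T}\Big).$$

*Proof.* Consider the loss

$$\widetilde\ell(h,z,z')=\phi_{z,z'}(\langle h,\Phi\rangle)-\phi_{z,z'}(\langle h^*,\Phi\rangle)+G\|h-h^*\|.$$

It has the form (11) and lies in $[0,2G\|h-h^*\|]$. It differs from $\ell(h,z,z')-\ell(h^*,z,z')$ by a function of $h$ alone. Its average risk minus its online loss is therefore $\bar{\mathcal R}-\mathcal R(h^*)-\mathrm{Reg}/T$.

Put $A=\frac1T\sum_t\|h_{t-1}-h^*\|^2$. Apply (1) to $\widetilde\ell$ with $\psi=\lambda\beta A/4$ and parameter $\lambda\beta/(16G^2)$. Lemma 2, together with Lemma 13 at $a=h^*$, gives $\Gamma(\psi)\le4G^2S/(\lambda\beta)$. The second-moment term is at most $\lambda\beta A/4$. Its sum with $\psi$ is thus at most $\lambda\beta A/2\le\lambda(\bar{\mathcal R}-\mathcal R(h^*))$. Rearranging proves the theorem. ∎

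Suppose $m=2$ and the regret is logarithmic. The excess risk is then $O(\ln(n/\delta)/n)$ for all pairs and $O(1/s+\ln(n/\delta)/n)$ for FIFO buffers. The corresponding bounds of Kar et al. (2013, Theorems 5 and 6) are $O(\ln n\,\ln(n/\delta)/n)$ and $O(\ln(n/\delta)/s)$.

### 6.3 The Ranking Perceptron

Wang et al. study the loss $\ell(w,z,z')=\mathbb I[y\ne y']\min\{1,[1-y\langle w,x-x'\rangle]_+\}$, with $y\in\{\pm1\}$ and the update

$$w_0=w_1=0,\qquad w_t=w_{t-1}+\frac1{s_t}\sum_{i\in B_t}\ell(w_{t-1},z_t,z_i)\,y_t(x_t-x_i).$$

Assume that $\|x\|\le X$, and that some unit vector $u$ satisfies $y\langle u,x-x'\rangle\ge\gamma>0$ almost surely on $y\ne y'$. Their finite-buffer mistake bound (Section 6 of their paper) states that $\sum_{t=2}^nM_t\le(4X^2+2)/\gamma^2$.

**Theorem 16.** *Under these assumptions, with $m=2$ and a FIFO buffer of finite size $s$, with probability at least $1-\delta$,*

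$$\mathcal R(\widehat w)\le\frac1{n-2}\Big[\frac{2(1+8sX^2)(4X^2+2)}{\gamma^2}+168\ln\frac4\delta\Big].$$

*Proof.* Each step satisfies $\|w_t-w_{t-1}\|\le2XM_t$. Take $\mathcal H$ to be the ball of radius $2Xn$ and $\operatorname{dist}(w,w')=2X\|w-w'\|$. Then $\Lambda\le4X^2T\mathcal M$. Apply Theorem 12(b) with $\lambda=1/2$, and then the mistake bound. ∎

A constant buffer thus gives a dimension-free $O(1/n)$ rate. The risk bound of Wang et al. is vacuous in this regime.

## 7 Conclusion and Future Work

The high-probability cost of reusing examples is at most the worst-case expected cost plus a deviation term governed by the spectral norm of the buffer schedule. This gives sharper conversions for arbitrary learners and determines the roles of buffer size and path length.

Two limitations suggest further work. Our lower bounds for general classes concern the average risk of the ensemble, and we match them for a selected hypothesis only in the worst case (Theorem 14). Also, the selection rule is randomized. Its deterministic version in Appendix B replaces $L$ by $L+\ln T$, and we do not know whether this cost is necessary.

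## Appendix A. Proof of Lemma 6

Let $F(z)=\sup_\sigma[b_\sigma-f_\sigma(z)]$ and $\varphi(x)=e^{-x}+x-1$, so that $\varphi(x)\le x^2/2$ for $x\ge0$. For real $u$, define

$$A(u)=u-\mathbb E\,\varphi\big((u-F)_+\big),\qquad v(u)=\mathbb E\,e^{-(u-F)_+},\qquad J(u)=\mathbb E\min\{u,F\}.$$

Then $A'=v>0$ and $A=J+1-v$. Also $J'(u)=\mathbb P(F>u)$ almost everywhere. Since $ve^{1-v}\le1$, we have $(e^A)'\le e^J$. At $u_0=\inf F$, both $A$ and $J$ equal $u_0$. Therefore

$$\mathbb E\,e^{A(F)}=e^{u_0}+\int_{u_0}^\infty\mathbb P(F>u)\,(e^A)'(u)\,du\le e^{u_0}+\int_{u_0}^\infty J'(u)\,e^{J(u)}\,du=e^{\mathbb EF}.$$

Now fix $\sigma$ and $z$, and put $u=b_\sigma-f_\sigma(z)$. Then $u\le F(z)$ and $u\le b_\sigma$. For every $z'$ we have $F(z')\ge u-f_\sigma(z')$, and so $(u-F(z'))_+\le f_\sigma(z')$. It follows that

$$u-\tfrac12Pf_\sigma^2\le A(u)\le A(F(z)).$$

Take the supremum over $\sigma$, exponentiate and integrate. ∎

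## Appendix B. Proof of Lemma 8

Write $R_t=\mathcal R(h_{t-1})$ and $V=\frac1T\sum_tV_t$.

**Step 1: The risk of $\widehat h$ is at most $\widehat\theta$.** Condition on $h_{t-1}$ and suppose $R_t>0$. Applying (3) to each of the $k_t$ independent pairs gives

$$\mathbb E\big[e^{b(R_t-V_t)}\mid h_{t-1}\big]\le e^{b^2R_t/(2k_t)}\qquad(b\ge0).$$

With $b=\sqrt{2Lk_t/R_t}$, this yields $\mathbb E[q_t(R_t)\mid h_{t-1}]\le\pi_te^{-L}$. Since $q_t$ is increasing,

$$\mathbb P\big(\mathcal R(\widehat h)>\widehat\theta\big)=\mathbb E\sum_tq_t(\widehat\theta)\,\mathbb I[R_t>\widehat\theta]\le\sum_t\mathbb E\big[q_t(R_t);R_t>0\big]\le e^{-L}.\tag{12}$$

**Step 2: Bounding $\widehat\theta$ by $V$.** Let $Z=\sum_tk_t^{-1/2}$. Then $Z\le\sqrt2\sum_{i\le T}i^{-1/2}\le\sqrt{8T}$. Jensen's inequality with weights $\pi_t$ gives

$$0=\ln\sum_tq_t(\widehat\theta)\ge\frac{T\sqrt{2L}}{Z}\cdot\frac{\widehat\theta-V}{\sqrt{\widehat\theta}}-2L.$$

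Hence, with certainty,

$$\widehat\theta-V\le4\sqrt{\widehat\theta L/T}\le\lambda\widehat\theta+\frac{4L}{\lambda T}.\tag{13}$$

**Step 3: Bounding $V$ by $\bar{\mathcal R}$.** Write $TV=\sum_jX_j$, where

$$X_j=\sum_{t:\,k_t\ge j}\frac{\ell(h_{t-1},\zeta_j)}{k_t}.$$

Every hypothesis in $X_j$ is determined before $\zeta_j$ arrives. Order the terms of $X_j$ by increasing $k_t$. Each value of $k_t$ occurs at most twice, so the partial sum ending with the term $t$ is at most $2\sum_{l=j}^{k_t}1/l\le2\ln(ek_t/j)$.

Let $\mu=\lambda/4$. Telescoping with $e^y-e^x\le(y-x)e^y$ gives

$$e^{\mu X_j}\le1+\mu\sum_{t:\,k_t\ge j}\frac{\ell(h_{t-1},\zeta_j)}{k_t}\Big(\frac{ek_t}j\Big)^{2\mu}.$$

Thus $\mathbb E[e^{\mu X_j}\mid z_1,\dots,z_{n-2j}]\le e^{\mu C_j}$, where

$$C_j=\sum_{t:\,k_t\ge j}\frac{R_t}{k_t}\Big(\frac{ek_t}j\Big)^{2\mu}$$

is determined by $z_1,\dots,z_{n-2j}$. Conditioning successively on the pairs in time order gives $\mathbb E\exp\{\mu\sum_j(X_j-C_j)\}\le1$. Moreover,

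$$\frac1k\sum_{j\le k}\Big(\frac{ek}j\Big)^{2\mu}\le e^{2\mu}\int_0^1x^{-2\mu}\,dx\le\frac1{(1-2\mu)^2}.$$

So $(1-2\mu)^2\sum_jC_j\le T\bar{\mathcal R}$. Since $(1-2\mu)^2\ge1-\lambda$, Markov's inequality shows that, with probability at least $1-e^{-L}$,

$$(1-\lambda)V\le\bar{\mathcal R}+\frac{4L}{\lambda T}.\tag{14}$$

Combining (12), (13) and (14) proves the lemma. ∎

For a deterministic rule, replace $L$ by $L+\ln T$ and choose the $t$ that maximizes $q_t(\widehat\theta)$. The maximum is at least $1/T$, so the bound in (12) loses only a factor $T$, which the larger $L$ absorbs. Lemma 8 and Theorem 9 then hold with $L+\ln T$ in place of $L$.

## Appendix C. Lower Bounds in Theorems 12 and 14

Let $k=\lceil s/2\rceil$. Starting at round $m$, form $N=\lfloor T/k\rfloor\ge T/(2k)$ consecutive cycles of $k$ rounds. The *seed* of a cycle is the block of $k$ examples immediately preceding its first round. Since $s\ge2k-1$, the seed stays in the buffer throughout the cycle.

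Suppose the hypothesis $h$ played on a round depends only on the seed of its cycle. The other examples in the buffer are independent of $h$. The expected gap on that round is therefore

$$\mathbb E[\mathcal R(h)-M_t]=\frac ks\,\mathbb E\,\Delta_k(h),\tag{15}$$

where $\Delta_k$ is computed on the seed.

**Theorem 12(a).** Fix $a\in\mathcal H$. Throughout each cycle, play a near-maximizer $h$ of $\Delta_k(h)-\kappa\operatorname{dist}(a,h)$. At all other times play $a$. The triangle inequality gives $\mathbb E\Lambda\le2N\,\mathbb E\operatorname{dist}(a,h)$. By (15) and $s/4\le k^2/s$,

$$T\,\Gamma(\psi_{\kappa/8})\ge N\Big[\frac{k^2}s\,\mathbb E\Delta_k(h)-\frac{\kappa s}4\,\mathbb E\operatorname{dist}(a,h)\Big]\ge\frac{Nk^2}s\,\mathbb E\big[\Delta_k(h)-\kappa\operatorname{dist}(a,h)\big].$$

The supremum of the last expectation, over $a$ and the near-maximizers, is $\Omega_k(\kappa\operatorname{dist})\ge0$. Also $Nk^2/s\ge T/4$. Finally, $\Delta_s$ is the average of $\Delta_k$ over the subsamples of size $k$, so Jensen's inequality gives $\Omega_s\le\Omega_k$. ∎

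**Theorem 14.** Let $x$ and $y$ be independent uniform signs, let $\mathcal H=[-1,1]$, and let

$$\ell(w,z,z')=\Big[\frac12-\frac w8(y-y')(x-x')\Big]_+.$$

The expression in brackets always lies in $[0,1]$. Hence $g_w(z')=\frac12-\frac w8x'y'$, and $\mathcal R(w)=\frac12$ for every $w$. In particular, $\mathcal R(\widetilde h)=\bar{\mathcal R}$ for every output rule.

Let $\Xi$ be the sum of $x_iy_i$ over the seed, and let $b=\min\{\eta/2,1/k\}$. On the $j$th round of the cycle, play

$$w=b\min\{j,k+1-j\}\operatorname{sign}(\Xi).$$

Outside the cycles, play $0$. Then $|w|\le1$, and every step has size at most $2b\le\eta$.

Here $\Delta_k(w)=w\Xi/(8k)$. Khintchine's inequality gives $\mathbb E|\Xi|\ge\sqrt{k/2}\ge\sqrt s/2$, and $\sum_{j\le k}\min\{j,k+1-j\}\ge k^2/4$. By (15),

$$\mathbb E[\bar{\mathcal R}-\mathcal M]\ge\frac NT\cdot\frac{bk^2}{32s}\cdot\frac{\sqrt s}2\ge\frac{bk}{128\sqrt s}\ge\frac{\min\{\eta s,1\}}{512\sqrt s}.\qquad∎$$

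## Appendix D. Proof of Lemma 13

We use the contraction inequality with an offset (Meir and Zhang, 2003). For $1$-Lipschitz functions $\varphi_i$ and bounded real functions $u_i$ and $c$ on $\mathcal H$, it states that

$$\mathbb E_\varepsilon\sup_h\Big[\sum_i\varepsilon_i\varphi_i(u_i(h))-c(h)\Big]\le\mathbb E_\varepsilon\sup_h\Big[\sum_i\varepsilon_iu_i(h)-c(h)\Big].$$

The term $r(h)$ cancels in $\Delta_k(h)$, so we may drop it. Fix $a$, let $z\sim P$ be independent of the sample, and put $\xi=\frac2k\sum_{i\le k}\varepsilon_i\Phi(z,z_i)$. Symmetrization, Jensen's inequality in $z$, and contraction give

$$\begin{aligned}\mathbb E\sup_h\big[\Delta_k(h)-\kappa\|h-a\|^2\big]&\le\mathbb E\sup_h\Big[\frac2k\sum_{i\le k}\varepsilon_i\ell(h,z,z_i)-\kappa\|h-a\|^2\Big]\\&\le\mathbb E\sup_h\big[\langle h,\xi\rangle-\kappa\|h-a\|^2\big].\end{aligned}$$

Since $\mathbb E\langle a,\xi\rangle=0$, we may replace $\langle h,\xi\rangle$ by $\langle h-a,\xi\rangle$. The last expression is then at most $\mathbb E\|\xi\|^2/(4\kappa)\le G^2/(\kappa k)$. ∎
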